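# A duality-free proof of a time inconsistency criterion for two-period distributionally robust inventory models

Claude

*Autonomous unpublished manuscript*

Shapiro and Xin characterized when a two-period inventory model has infinitely many optimal policies that are not time consistent. In their theorem demand is bounded, its first $n$ moments in period one are prescribed at an interior point of the moment cone, and an optimal first stage decision is fixed. We give a short, self-contained proof of this theorem. An exchange of mass among $n+2$ points replaces strong duality and the optimality conditions of semi-infinite programming. We also give an exact criterion for spectral risk measures whose reference measure has the whole demand interval as its support. It recovers their second theorem for nonatomic reference measures and shows that this theorem can fail when atoms are allowed.

*Key words*: inventory model, time consistency, distributional robustness, moment constraints, exchange argument, spectral risk measures

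---

## 1. Introduction

We study the two-period inventory problem

$$
\begin{array}{ll}
\min\limits_{x_1,\,x_2(\cdot)} & c_1(x_1-y_1)+\mathcal R\Big[\psi_1(x_1,D_1)+c_2\big(x_2(D_1)-x_1+D_1\big)+\sup\limits_{P_2\in\mathfrak M_2}\mathbb E_{P_2}\big[\psi_2(x_2(D_1),D_2)\big]\Big]\\[1mm]
\text{s.t.} & x_1\ge y_1,\quad x_2(D_1)\ge x_1-D_1 .
\end{array}\tag{1}
$$

Here $y_1$ is the initial stock, $x_t$ is the stock after ordering in period $t$, and the demand $D_t$ lies in $[\alpha_t,\beta_t]\subset\mathbb R_+$. The unit ordering cost is $c_t$, and $\psi_t(x,d):=b_t[d-x]_++h_t[x-d]_+$, with $b_t>c_t\ge0$ and $h_t>0$. The inner expectation is over $D_2$ alone, and $\mathfrak M_2$ is any nonempty set of probability measures on $[\alpha_2,\beta_2]$. The risk functional $\mathcal R$ acts on functions of $D_1$.

An optimal policy of (1) need not remain optimal once $D_1$ has been observed. For worst-case objectives this was noticed by Bertsimas, Iancu and Parrilo (2010), and studied by Iancu and Trichakis (2014) and Delage and Iancu (2015). Shapiro (2017) traced the phenomenon to a lack of strict monotonicity of $\mathcal R$; see Šmíd (2026) for a recent treatment of general decision criteria.

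The main theorem of Shapiro and Xin (2020, Theorem 1)¹ decides when such policies exist if $\mathcal R$ is a worst-case expectation under moment constraints. Their proof, the only one we know, imports four results:

- the absence of a duality gap in the problem of moments;
- the first order optimality conditions of semi-infinite programming;
- the solvability of the dual problem;
- the existence of a representing measure with an atom at a prescribed point.

Their informal discussion suggests how to bypass the second result, but their construction of inconsistent policies rests on the first.

Our proof uses neither of the first two results, and it derives the last two in a few lines from the definition of an interior point. It needs no separation theorem and no worst-case distribution. Its tools are Lagrange interpolation and the fact that a continuous function attains its minimum on a compact set.

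Two ideas are borrowed. Building inconsistent policies by ordering slightly more than the base-stock rule prescribes is taken from Shapiro and Xin. Improving a measure by a finitely supported exchange that preserves the constraints is familiar from cyclical monotonicity in optimal transport (Gangbo and McCann 1996). Beiglböck and Griessler (2019) developed it for generalized moment problems, applying the exchange to an optimal measure. We apply it to a weighted sum of $n+2$ nearly optimal measures, which produces a positive margin by which the cost can be raised.

Section 2 reduces the question to one about $\mathcal R$. Section 3 states the results, Section 4 concludes, and the proofs are collected in Section 5.

## 2. The inventory model

Write $I:=[\alpha_1,\beta_1]$ and

$$G(x):=c_2x+\sup_{P_2\in\mathfrak M_2}\mathbb E_{P_2}[\psi_2(x,D_2)].$$

The function $G$ is finite and convex. It is at least $(b_2-c_2)|x|$ for $x\le0$ and at least $h_2[x-\beta_2]_+$ for $x\ge0$. Hence $G\ge0$, and $G$ has a largest minimizer $x_2^*$, to the right of which it increases strictly.

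Second stage rules $x_2(\cdot)$ are Borel functions on $I$. The functionals $\mathcal R$ considered below are monotone and commute with the addition of constants. The objective of (1) therefore equals $(c_1-c_2)x_1-c_1y_1+\mathcal R(g)$, where

$$g(d):=\psi_1(x_1,d)+c_2d+G(x_2(d))$$

will be called the *cost function* of the policy.

**Definition 1.** An optimal policy $(x_1,x_2(\cdot))$ is *time consistent* if $x_2(d)$ minimizes $G$ on $[x_1-d,\infty)$ for every realization $d$ of $D_1$.

As in Shapiro and Xin (2020), "every realization" means all $d\in I$ in the moment setting. In the spectral setting it means almost all $d$ with respect to the reference measure. Equalities and inequalities between functions are read in the same way.

For any $x_1$, the base-stock rule $\max\{x_2^*,x_1-d\}$ minimizes the cost function pointwise. Substituting it into (1) gives the *first stage problem* in $x_1$, and every optimal policy starts with a solution of that problem. Fix such a solution $\bar x_1$, and put

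$$\bar x_2(d):=\max\{x_2^*,\bar x_1-d\},\qquad \varphi(d):=\psi_1(\bar x_1,d)+c_2d+G(\bar x_2(d)).$$

The function $\varphi$ is nonnegative, continuous and convex on $I$.

### 2.1. Strict monotonicity at $\varphi$

The link between policies and the functional $\mathcal R$ consists of two observations.

**(A)** A feasible policy starting with $\bar x_1$ has cost function $g\ge\varphi$. It is optimal iff $\mathcal R(g)=\mathcal R(\varphi)$, and in that case it is time consistent iff $g=\varphi$.

**(B)** Suppose that $\mathcal R(\varphi+\varepsilon\mathbf 1_A)=\mathcal R(\varphi)$ for some $\varepsilon>0$ and some nonempty Borel set $A\subset I$ (of positive probability in the spectral setting). Then infinitely many optimal time inconsistent policies start with $\bar x_1$.

Observation (A) restates the definitions. For (B), take the feasible rule $\bar x_2+\eta\mathbf 1_A$ with any $0<\eta\le\varepsilon/(c_2+h_2)$. For $x\ge x_2^*$ we have $0<G(x+\eta)-G(x)\le(c_2+h_2)\eta$. Thus $\varphi\le g\le\varphi+\varepsilon\mathbf 1_A$ and $g\ne\varphi$, so (B) follows from (A) and monotonicity.

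## 3. Existence of time inconsistent optimal policies

### 3.1. Moment constraints

Let $n\ge0$ and $a(t):=(1,t,\dots,t^n)$. The *moment vector* of a finite signed Borel measure $Q$ on $I$ is $\int a\,dQ$. The moment vectors of nonnegative measures form a cone $\mathfrak C\subset\mathbb R^{n+1}$. Given $\mu=(1,\mu_1,\dots,\mu_n)\in\mathfrak C$, let $\mathfrak M_1$ be the set of probability measures on $I$ with moment vector $\mu$, and let

$$\mathcal R(g):=\sup_{P\in\mathfrak M_1}\int g\,dP .$$

The criterion of Shapiro and Xin refers to the dual problem

$$\min_{z\in\mathbb R^{n+1}}\ z\cdot\mu\quad\text{s.t.}\quad z\cdot a(t)\ge\varphi(t),\ \ t\in I,\tag{2}$$

and to its active sets $\Delta(z):=\{t\in I: z\cdot a(t)=\varphi(t)\}$.

**Theorem 1.** *Let $\mu$ lie in the interior of $\mathfrak C$, and let $\bar x_1$ be an optimal first stage decision. The following are equivalent.*

(i) *Infinitely many optimal time inconsistent policies start with $\bar x_1$.*

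(ii) *At least one optimal time inconsistent policy starts with $\bar x_1$.*

(iii) *Problem (2) has an optimal solution $\bar z$ with $\Delta(\bar z)\ne I$.*

(iv) *The function $\varphi$ does not coincide on $I$ with a polynomial of degree at most $n$.*

The equivalence of (i) and (iii) is Theorem 1 of Shapiro and Xin (2020). The words "start with $\bar x_1$" are implicit there: $\bar x_1$ is fixed beforehand, and both directions of their proof concern policies $(\bar x_1,x_2(\cdot))$. These words are redundant if the first stage solution is unique, and Example 1 in Section 5.2 shows that they cannot be dropped in general. When there are several first stage solutions, the theorem applies to each. So Problem (1) has infinitely many optimal time inconsistent policies iff (iii) holds for at least one of them.

The idea of the proof is visible for $n=1$, $I=[0,1]$ and $\varphi(d)=|d-\frac12|$. Any mass that nature places at $\frac12$ can be split equally between $0$ and $1$. This preserves the mean and gains $\frac12$ per unit of mass. Raising the cost at $\frac12$ by at most $\frac12$ therefore gives nature nothing new. In general, an exchange that preserves $n$ moments removes mass from several points at once. We obtain a measure that charges all these points by adding together measures that each charge one of them.

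### 3.2. Spectral risk measures

Now let $\mathbb P$ be a reference probability measure with support $I$. Put $F_g(z):=\mathbb P(g\le z)$ and $F_g^{-1}(t):=\inf\{z:F_g(z)\ge t\}$, and let

$$\mathcal R(g):=\int_0^1\sigma(t)F_g^{-1}(t)\,dt ,$$

where $\sigma:[0,1)\to\mathbb R_+$ is nondecreasing, right continuous and has integral one. Let $\gamma_0\in[0,1)$ be the number for which $\sigma=0$ on $[0,\gamma_0)$ and $\sigma>0$ on $(\gamma_0,1)$.

**Theorem 2.** *Let $\mathbb P$ have support $I$, let $\bar x_1$ be an optimal first stage decision, and put $m:=\min_I\varphi$. If $\mathbb P(\varphi=m)<\gamma_0$, then infinitely many optimal time inconsistent policies start with $\bar x_1$. Otherwise none does.*

Theorem 2 of Shapiro and Xin (2020) asserts existence when $\gamma_0>0$ and $\varphi$ is constant on no nondegenerate subinterval of $I$. The convex function $\varphi$ then has a single minimizer. Their assertion therefore follows whenever this point has mass less than $\gamma_0$, and in particular whenever $\mathbb P$ is nonatomic. Without a restriction on atoms it is false (Example 2 in Section 5.2). The existence half of our proof is a variant of their argument.

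## 4. Conclusion

In the two-period moment model with an interior moment vector, time inconsistency at a given optimal first stage decision depends only on whether $\varphi$ is a polynomial of degree at most $n$. If it is, all admissible distributions are worst-case, and any increase in cost is detected by one of them. If it is not, an exchange on $n+2$ points yields a demand value at which the cost can be raised without affecting optimality. Neither case requires comparing the primal and dual optimal values.

## 5. Appendix

### 5.1. Proofs

The following lemma concerns the functional of Section 3.1. We write $\delta_t$ for the unit mass at $t$.

**Lemma 1.** *Let $f$ be a bounded Borel function on $I$ that is not a polynomial of degree at most $n$. Then $\mathcal R(f+\varepsilon\mathbf 1_{\{t\}})=\mathcal R(f)$ for some $t\in I$ and $\varepsilon>0$.*

*Proof of Lemma 1.* Subtracting a constant, assume that $\mathcal R(f)=0$. Since $f$ is not constant, $I$ is nondegenerate. Take distinct nodes $t_1,\dots,t_{n+1}\in I$, with Lagrange basis polynomials $\ell_i$. The formula $p(t)=\sum_i\ell_i(t)p(t_i)$ holds for all polynomials $p$ of degree at most $n$. It fails for $f$ at some $t_0\in I$, which cannot be a node. Rescaling $\delta_{t_0}-\sum_i\ell_i(t_0)\delta_{t_i}$ gives a signed measure $\nu=\sum_{i=0}^{n+1}w_i\delta_{t_i}$ with all $w_i\neq0$ and

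$$\int a\,d\nu=0,\qquad\int f\,d\nu=1.\tag{3}$$

Put $\varepsilon:=1/\sum_i|w_i|$, and suppose that the conclusion fails at each $t_i$. Then there are $P_i\in\mathfrak M_1$ with

$$\int f\,dP_i+\varepsilon P_i(\{t_i\})>0,\qquad i=0,\dots,n+1 .$$

The integral is at most $0$, so $P_i(\{t_i\})>0$. Hence a positive multiple $Q_i$ of $P_i$ satisfies $Q_i(\{t_i\})=|w_i|$ and $\int f\,dQ_i>-\varepsilon|w_i|$.

The measure $Q:=\nu+\sum_iQ_i$ is nonnegative, and its moment vector is $\lambda\mu$ for some $\lambda>0$. Thus $Q/\lambda\in\mathfrak M_1$. But

$$\int f\,dQ>1-\varepsilon\sum_i|w_i|=0,$$

which contradicts $\mathcal R(f)=0$. □

*Proof of Theorem 1.* Choose $r>0$ such that $\mu-u\in\mathfrak C$ whenever the Euclidean norm $\|u\|$ is at most $r$.

Suppose that (iv) holds. Lemma 1 and (B) give (i), and hence (ii). Every $z$ has $\Delta(z)\neq I$, so for (iii) we only need (2) to have an optimal solution. Its feasible set is closed, and is nonempty because $\varphi$ is bounded. A feasible $z\ne0$ satisfies $z\cdot a\ge\varphi\ge0$. Integrating against a nonnegative measure with moment vector $\mu-rz/\|z\|$ gives $z\cdot\mu\ge r\|z\|$. The sublevel sets of (2) are therefore compact, and the minimum is attained.

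Suppose that (iv) fails, say $\varphi=z^0\cdot a$ on $I$. Then $\int\varphi\,dP=z^0\cdot\mu=\mathcal R(\varphi)$ for all $P\in\mathfrak M_1$. Let $g\ge\varphi$ be a Borel function with $g(d)>\varphi(d)$ at some $d\in I$, and put $s:=r/\|a(d)\|$. Adding $s\delta_d$ to a nonnegative measure with moment vector $\mu-sa(d)$ gives a measure $P\in\mathfrak M_1$, and

$$\mathcal R(g)\ge\int g\,dP\ge\mathcal R(\varphi)+s\big(g(d)-\varphi(d)\big)>\mathcal R(\varphi).\tag{4}$$

By (A), this rules out (i) and (ii). If $z$ is feasible for (2) and $\Delta(z)\ne I$, then (4) with $g=z\cdot a$ gives $z\cdot\mu>z^0\cdot\mu$. Since $z^0$ is feasible, $z$ is not optimal. This rules out (iii). □

*Proof of Theorem 2.* Suppose that $\mathbb P(\varphi=m)<\gamma_0$. By right continuity, $F_\varphi(m+2\varepsilon)<\gamma_0$ for some $\varepsilon>0$. The set $A:=\{\varphi<m+\varepsilon\}$ is nonempty and open in $I$, so $\mathbb P(A)>0$. Let $g:=\varphi+\varepsilon\mathbf 1_A$. The functions $F_g$ and $F_\varphi$ agree on $[m+2\varepsilon,\infty)$, and both are less than $\gamma_0$ elsewhere. Their quantiles thus agree on $[\gamma_0,1)$. Hence $\mathcal R(g)=\mathcal R(\varphi)$, and (B) applies.

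Suppose that $\mathbb P(\varphi=m)\ge\gamma_0$, and let $g\ge\varphi$ satisfy $\mathcal R(g)=\mathcal R(\varphi)$. Since $F_g^{-1}\ge F_\varphi^{-1}$, the two quantile functions agree at almost every $t\in(\gamma_0,1)$. Fix $z>m$. Either $\varphi$ is constant, or $\{m<\varphi<z\}$ is nonempty and open in $I$. In both cases $F_\varphi(z)>\gamma_0$.

For almost every $t\in(\gamma_0,F_\varphi(z))$ we have $F_g^{-1}(t)=F_\varphi^{-1}(t)\le z$, and so $F_g(z)\ge t$. It follows that $F_g(z)\ge F_\varphi(z)$, that is, $\mathbb P(\varphi\le z<g)=0$. Taking all rational $z>m$ gives $g=\varphi$ almost surely, and (A) finishes the proof. □

### 5.2. Complements

Nothing in this section is used in the proofs above.

**Perturbation on an interval.** The policies obtained from Lemma 1 deviate from the base-stock rule at one demand value, which suffices for Theorem 1. Those in the proof of Shapiro and Xin deviate on an interval. The exchange argument gives this too, because $\varphi$ is continuous.

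In the proof of Lemma 1, let $f$ be continuous. The weights of $\nu$ then depend continuously on the points $t_i$. So there are $W>0$ and disjoint intervals $J_i\ni t_i$, open in $I$, with the following property: for each $\tau\in\prod_iJ_i$, the measure $\nu_\tau$ built on the points $\tau_i$ satisfies (3) and has weights at most $W$ in absolute value.

Put $\varepsilon:=1/((n+2)W)$, and suppose that $\mathcal R(f+\varepsilon\mathbf 1_{J_i})>0$ for all $i$. As before, we obtain positive multiples $Q_i$ of members of $\mathfrak M_1$ with $Q_i(J_i)=W$ and $\int f\,dQ_i>-\varepsilon W$. Let $\bar\nu$ be the average of $\nu_\tau$ when the $\tau_i$ are independent with laws $Q_i|_{J_i}/W$. Then $\bar\nu$ satisfies (3) and $\bar\nu+\sum_iQ_i\ge0$, which gives the same contradiction. Hence (B) applies with $A=J_i$ for some $i$.

In both examples below, $I=[0,1]$, $c_t=0$, $b_t=h_t=1$ and $\mathfrak M_2=\{\delta_1\}$. Then $G(x)=|x-1|$, and the base-stock policy starting with $x_1$ has cost function $|x_1-d|+[x_1-d-1]_+$.

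**Example 1 (several first stage solutions).** Let $y_1=0$, $n=1$ and $\mu=(1,\frac12)$, which is interior to $\mathfrak C$. By convexity of the cost function, $\frac12(\delta_0+\delta_1)$ is a worst-case distribution. The first stage objective equals $\frac12$ for $x_1\in[0,1]$ and exceeds $\frac12$ for $x_1>1$. For $\bar x_1=1$ we have $\varphi(d)=1-d$, so (iii) fails. Yet by Theorem 1, infinitely many optimal time inconsistent policies start with $\bar x_1=\frac12$.

**Example 2 (an atom in the reference measure).** Let $y_1=1$ and $\sigma=\frac43\mathbf 1_{[1/4,1)}$, so that $\mathcal R$ is the Average Value-at-Risk at level $\gamma_0=\frac14$. Let $\mathbb P$ be the equal mixture of $\delta_1$ and the uniform distribution on $I$. For $x_1\ge1$ the base-stock cost function is at least $(x_1-1)+(1-d)$, with equality when $x_1=1$. So $\bar x_1=1$ is the only first stage solution, and $\varphi(d)=1-d$ is constant on no nondegenerate interval. However, $\mathbb P(\varphi=m)=\frac12\ge\gamma_0$, and by Theorem 2 every optimal policy is time consistent.

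## Endnotes

1. Theorem numbers and comments on the wording of Shapiro and Xin (2020) refer to the preprint version. We have not compared it with the journal text.
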